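# A BANDWIDTH THRESHOLD FOR LANDMARK DECOMPOSITIONS OF THE QUADRATIC ENTROPIC TRANSPORT KERNEL ON GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tenetov, Wolansky, and Kimmel accelerate entropic optimal transport by replacing the kernel $\exp(-\boldsymbol C/\varepsilon)$ with a matrix $\boldsymbol R_1\boldsymbol W\boldsymbol R_2^t+\boldsymbol S$. We study how small this decomposition can be for the quadratic cost on a regular grid in a cube of fixed dimension $d$. The columns of $\boldsymbol R_1,\boldsymbol R_2$ are Gaussians $\exp(-\kappa\|x-z\|^2/\varepsilon)$ centered at arbitrary landmarks $z$, the core $\boldsymbol W$ is any real matrix, and $\boldsymbol S$ corrects nearby pairs. The semidiscrete method has $\kappa=2$, and the Nyström method has $\kappa=1$. Let $\varepsilon$ be small, let the grid step be at most $\varepsilon$, and require every entry to be correct within a factor $e$. For $\kappa\ge2$, the number of landmarks needed has the order of the optimal rank, $\varepsilon^{-d/2}$. We prove that this fails for every fixed $\kappa<2$. For $1<\kappa<2$, order $\varepsilon^{-3d/4}$ is necessary, and it is sufficient when $d$ is even. For $\kappa\le1$ the order is $\varepsilon^{-d}$, up to a logarithmic factor at $\kappa=1$. Thus the Nyström method needs nearly the square of the optimal rank, even in exact arithmetic and with the best landmarks. The main tool is a sharp bound on the length of a signed exponential sum that approximates the exponential of an indefinite quadratic form in relative error.

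**Key words.** optimal transport, entropy regularization, semidiscrete approximation, Nyström method, exponential sums, lower bounds

**AMS subject classifications.** 65F55, 41A30, 41A46, 49Q22

## 1. Introduction.

Sinkhorn's algorithm for entropic optimal transport [6] repeatedly multiplies vectors by the matrix $\boldsymbol H=\exp(-\boldsymbol C/\varepsilon)$. Three families of low-rank substitutes for this matrix are available for the quadratic cost. The first uses explicit expansions, such as Taylor series [2] or Fourier features [11]. The second samples columns of $\boldsymbol H$. Its main representative is the Nyström method. Altschuler, Bach, Rudi, and Niles-Weed [1] proved that for $n$ points in a bounded subset of $\mathbb R^d$ it needs at most $O(\varepsilon^{-d})$ columns, up to logarithmic factors.

The third family passes through intermediate points. Tenetov, Wolansky, and Kimmel [14] smooth the semidiscrete version of the identity
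$$\|x-y\|^2=\min_z\big(2\|x-z\|^2+2\|y-z\|^2\big)\tag{1}$$
and obtain factors $\exp(-2\|x-z\|^2/\varepsilon)$. The positive features of Scetbon and Cuturi [12] have the same form. With $m$ landmarks $z$, the cost error proved in [14, Proposition 4] is $O(m^{-1/d}+\varepsilon\ln m)$.

The algorithms of [14] accept any decomposition $\boldsymbol R_1\boldsymbol W\boldsymbol R_2^t+\boldsymbol S$. This format also contains the Nyström method, whose factors differ from the semidiscrete ones only by the constant 2 in the exponent. Yet the experiments in [14] show the Nyström method failing at large distances, which is attributed there to numerical errors. It is also observed in [12] that the guarantee of [1] requires very high precision. Neither observation rules out better landmarks or a better core $\boldsymbol W$.

The known lower bounds do not settle the matter. Those for column sampling [4, 5, 15] concern specially constructed matrices and unitarily invariant norms. Those of [8] concern Gaussian mixtures with positive weights. Sui, Zhang, and Tang [13] prove a sharp rank exponent $d/2$ for row-normalized exponential kernels in the row $\ell_1$ norm, but a bound on the rank cannot distinguish between two choices of factors.

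In this paper we replace the constant 2 by a parameter $\kappa>0$ and optimize over all landmarks, all real cores, and all corrections on nearby pairs. We work with the quadratic cost on a grid of step $h\le\sqrt\varepsilon$, and we require the transport value to be correct within $\delta\ge\varepsilon$ for all marginals. The constant in (1) turns out to be a threshold, as Table 1 shows.

TABLE 1. *Order of the least number of landmarks as $\varepsilon\to0$, for fixed $d$ and $\kappa$ and for $h\le\varepsilon$. Starred entries are lower bounds for all $d$ and are attained for even $d$.*

| | $\delta=\varepsilon$ | $\delta$ small and fixed |
|---|---|---|
| $\kappa\ge2$ (semidiscrete: $\kappa=2$) | $\varepsilon^{-d/2}$ | $1$ |
| $1<\kappa<2$ | $\varepsilon^{-3d/4}$ (*) | $\varepsilon^{-d/2}$ (*) |
| $\kappa=1$ (Nyström factors) | between $(\varepsilon\ln\frac1\varepsilon)^{-d}$ and $\varepsilon^{-d}$ | $\varepsilon^{-d/2}$ (*) |
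| $0<\kappa<1$ | $\varepsilon^{-d}$ | $\varepsilon^{-d}$ |

The first row is a benchmark. It corresponds to the error rate $m^{-2/d}$, whose exponent is familiar from [13, 16]. Our contribution is the other three rows. They show that the exponent $d$ of [1] cannot be lowered under this accuracy requirement. If only the left factor must consist of columns of $\boldsymbol H$, we find the exact order at $\delta=\varepsilon$, including the logarithm.

Section 2 fixes the model and reduces it to a problem on exponential sums, which section 3 solves. Section 4 derives the landmark counts. Section 5 treats column sampling, which needs a separate argument. Section 6 concludes.

## 2. Preliminaries.

### 2.1. Regularized transport on a grid.

Let $X_n=[-1,1]^d\cap h\mathbb Z^d$, where $1/(2h)$ is an integer and $n=|X_n|$. Put
$$c(x,y)=\|x-y\|^2,\qquad \boldsymbol H(x,y)=e^{-c(x,y)/\varepsilon}.$$
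For probability vectors $\boldsymbol p,\boldsymbol q$ on $X_n$, let $\mathrm{OT}_c(\boldsymbol p,\boldsymbol q)$ be the minimum of $\sum c\,\pi+\varepsilon\sum\pi\ln\pi$ over their couplings $\pi$.

We call a matrix $\tilde{\boldsymbol H}$ *$\delta$-accurate* if its entries are positive and $\tilde c=-\varepsilon\ln\tilde{\boldsymbol H}$ satisfies $\max|\tilde c-c|\le\delta$. This is exactly the accuracy of the transport value, since
$$\sup_{\boldsymbol p,\boldsymbol q}|\mathrm{OT}_{\tilde c}(\boldsymbol p,\boldsymbol q)-\mathrm{OT}_c(\boldsymbol p,\boldsymbol q)|=\max|\tilde c-c|.$$
Indeed, the two objectives differ by at most the right side, and point masses give equality. For $\delta=\varepsilon$, accuracy means that each entry of $\boldsymbol H$ is reproduced within a factor $e$.

Throughout the paper we assume
$$h^2\le\varepsilon\le\delta\le\delta_0.\tag{2}$$
The small number $\delta_0>0$ and the constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $d$, $\kappa$, and any parameters declared fixed. Let $\rho$ be the least multiple of $h$ with $\rho\ge\varepsilon$, so that $\max\{h,\varepsilon\}\le\rho\le h+\varepsilon$. Define
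$$r=\delta^{-d/2},\qquad N=\min\{n,\varepsilon^{-d}\}\asymp\rho^{-d}.$$

### 2.2. Landmark decompositions.

Fix $\kappa>0$. Given landmarks $z_1,\dots,z_{m_1}$ and $z'_1,\dots,z'_{m_2}$ anywhere in $\mathbb R^d$, set
$$\boldsymbol R_1(x,k)=e^{-\kappa\|x-z_k\|^2/\varepsilon},\qquad \boldsymbol R_2(y,l)=e^{-\kappa\|y-z_l'\|^2/\varepsilon}.$$
A *landmark decomposition* is a matrix
$$\tilde{\boldsymbol H}=\boldsymbol R_1\boldsymbol W\boldsymbol R_2^t+\boldsymbol S.\tag{3}$$
Here $\boldsymbol W$ is a real $m_1\times m_2$ matrix, with no restriction on the signs or sizes of its entries. The letter $\boldsymbol S$ always denotes a real matrix that vanishes for $\|x-y\|\ge1/2$ and is otherwise arbitrary. This includes the correction of [14, section 6] for every threshold up to $1/2$.

Let $m^*(\kappa)$ be the least value of $\max\{m_1,m_2\}$ over all $\delta$-accurate decompositions (3). Requiring the two landmark sets to coincide changes it by at most a factor of two.

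### 2.3. Reduction to exponential sums.

We write $F\sim_\delta\Phi$ on a set if $F>0$ and $|\varepsilon\ln F-\Phi|\le\delta$ there. When such functions are multiplied, the phases $\Phi$ add and the errors add.

Multiplying $(\boldsymbol R_1\boldsymbol W\boldsymbol R_2^t)(x,y)$ by $e^{\kappa(\|x\|^2+\|y\|^2)/\varepsilon}$ gives an exponential sum
$$F(x,y)=\sum_{k\le m_1,\ l\le m_2}w'_{kl}\,e^{\xi_k\cdot x+\xi'_l\cdot y}.\tag{4}$$
Its frequencies are $\xi_k=2\kappa z_k/\varepsilon$ and $\xi'_l=2\kappa z'_l/\varepsilon$, and $w'_{kl}$ is a positive multiple of $\boldsymbol W(k,l)$. The same operation turns $\boldsymbol H$ into $e^{\Phi_\kappa/\varepsilon}$, where
$$\begin{aligned}\Phi_\kappa(x,y)&=(\kappa-1)(\|x\|^2+\|y\|^2)+2x\cdot y\\&=\tfrac\kappa2\|x+y\|^2+\big(\tfrac\kappa2-1\big)\|x-y\|^2.\end{aligned}\tag{5}$$
Hence a sum (4) with $F\sim_\delta\Phi_\kappa$ on $X_n\times X_n$ yields a $\delta$-accurate decomposition with $\boldsymbol S=0$.

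For the converse, put
$$\lambda=\tfrac18,\qquad x_0=(\tfrac12,0,\dots,0),\qquad Q_j=h\mathbb Z^j\cap[-\lambda,\lambda]^j.$$
The matrix $\boldsymbol S$ vanishes at $(x_0+x,-x_0+y)$ when $\|x\|_\infty,\|y\|_\infty\le2\lambda$. Translating $\Phi_\kappa$ changes it by an affine function, which can be absorbed into the frequencies and coefficients of (4). So a $\delta$-accurate decomposition yields a sum (4), with the same $m_1$, $m_2$ and number of nonzero coefficients, such that
$$F\sim_\delta\Phi_\kappa\quad\text{on }h\mathbb Z^{2d}\cap[-2\lambda,2\lambda]^{2d}.\tag{6}$$

The phase $\Phi_\kappa$ is convex exactly when $\kappa\ge2$, and an exponential sum with positive coefficients is log-convex. For $\kappa<2$ the approximation must therefore rely on cancellation.

### 2.4. Two elementary estimates.

The first estimate is diagonal dominance on a coarse grid, which is also used in [13].

LEMMA 1. *Fix $a>0$ and $k\ge0$. There is $A\ge1$ with the following property. If $U\subset s\mathbb Z^k$ is finite, $s\ge A\sqrt\delta$, and $\boldsymbol G(u,u')\sim_\delta-a\|u-u'\|^2$ on $U\times U$, then*
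$$\|\boldsymbol G\boldsymbol v\|_\infty\ge\tfrac12e^{-\delta/\varepsilon}\|\boldsymbol v\|_\infty\qquad\text{for all }\boldsymbol v\in\mathbb R^U.$$

*Proof.* Choose $A$ so that $\sum_{j\in\mathbb Z^k\setminus\{0\}}e^{2-aA^2\|j\|^2}\le1/2$. The diagonal entries are at least $e^{-\delta/\varepsilon}$. Since $\delta/\varepsilon\ge1$, the other entries of a row sum to at most
$$e^{-\delta/\varepsilon}\sum_{j\ne0}e^{(2-aA^2\|j\|^2)\delta/\varepsilon}\le\tfrac12e^{-\delta/\varepsilon}.$$
Now consider the row where $|\boldsymbol v|$ is largest. ∎

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

LEMMA 2. *For each $\gamma>0$ there is $\Gamma>1$ such that every polynomial $P$ of degree at most $D$ in each of $\ell$ variables satisfies*
$$\|P\|_1\le\Gamma^{\ell D}\max_{[1,e^\gamma]^\ell}|P|.$$

*Proof.* We may assume $D\ge1$. Put $g=e^\gamma-1$. The $j$th Lagrange polynomial for the nodes $1+jg/D$, $0\le j\le D$, has coefficient norm at most
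$$\frac{(1+e^\gamma)^D(D/g)^D}{j!\,(D-j)!}.$$
These bounds sum to at most $\Gamma^D$, with $\Gamma=2e(1+e^\gamma)/g$. Interpolate in each variable. ∎

## 3. Exponential sums with a quadratic phase.

### 3.1. Lower bound.

The translates of an exponential sum with $M$ terms span a space of dimension at most $M$. This observation, which underlies Prony's method, is the only property of exponential sums used in this subsection. We show that each convex direction of the phase costs a factor $\delta^{-1/2}$ and each concave direction costs a factor $\rho^{-1}$.

PROPOSITION 3. *Fix $a,b>0$ and integers $k\ge0$, $\ell\ge1$, and assume (2). Let $F$ be a real function on $\mathbb R^k\times\mathbb R^\ell$ whose translates span a space of dimension $M$. If*
$$F(u,v)\sim_\delta a\|u\|^2-b\|v\|^2\quad\text{on }Q_{k+\ell},$$
*then $M\gtrsim\delta^{-k/2}\rho^{-\ell}$.*

*Proof.* Put $\omega=b\lambda^2/160$. Choose $\alpha,\gamma>0$ with
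$$2\alpha\le\lambda,\qquad 4ak\alpha^2\le\omega,\qquad\gamma\ell\lambda\le\omega.$$
Take $\Gamma$ from Lemma 2, and choose $0<\beta\le\lambda/4$ with $\ell\beta\ln\Gamma\le\omega$. By decreasing $\delta_0$ we may assume
$$\delta\le\omega,\qquad(1+1/\varepsilon)^\ell\le e^{\omega/\varepsilon},\qquad2(1+\varepsilon^{-1/2})^k\le e^{\omega/\varepsilon}.\tag{7}$$
Let $s$ be the least multiple of $h$ with $s\ge A\sqrt\delta$, where $A$ is given by Lemma 1. By (2), $s\asymp\sqrt\delta$. Define
$$U=s\mathbb Z^k\cap[-\alpha,\alpha]^k,\qquad D=\lfloor\beta/\rho\rfloor,\qquad J=\{0,\dots,D\}^\ell.$$
Since $|U||J|\ge(\alpha/s)^k(\beta/\rho)^\ell$, it suffices to show $M\ge|U||J|$.

Suppose not. Then there are real numbers $p_{u',j}$ with $\sum|p_{u',j}|=1$ such that
$$\sum_{u'\in U,\ j\in J}p_{u',j}\,F(u+u',v+\rho j)=0\qquad\text{for all }u,v.\tag{8}$$

We apply a truncated Laplace transform in the concave variables. Let $B=\{i\in\mathbb Z^\ell:\|\rho i\|_\infty\le\lambda/2\}$. For $t\in[1,e^\gamma]^\ell$ and $w\in U+U$, put
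$$G_t(w)=\sum_{i\in B}t^{-i}F(w,\rho i),\qquad P_{u'}(t)=\sum_{j\in J}p_{u',j}\,t^j,$$
in multi-index notation. For $j\in J$, a shift of the summation index gives
$$\Big|\sum_{i\in B}t^{-i}F(w,\rho(i+j))-t^jG_t(w)\Big|\le\sum_{i\in B\triangle(B+j)}t^{j-i}|F(w,\rho i)|.\tag{9}$$
Every index on the right satisfies $\lambda/4\le\|\rho i\|_\infty\le\lambda$ and $\|\rho(i-j)\|_\infty\le\lambda$. Hence $b\|\rho i\|^2\ge10\omega$. Since $a\|w\|^2\le\omega$ and $\rho\ge\varepsilon$, we get
$$|F(w,\rho i)|\le e^{-8\omega/\varepsilon},\qquad t^{j-i}\le e^{\gamma\ell\lambda/\rho}\le e^{\omega/\varepsilon}.$$
By (7) there are at most $e^{\omega/\varepsilon}$ such indices, so (9) is at most $e^{-6\omega/\varepsilon}$. Now set $v=\rho i$ in (8), multiply by $t^{-i}$, and sum over $B$. This gives
$$\Big|\sum_{u'\in U}G_t(u+u')\,P_{u'}(t)\Big|\le e^{-6\omega/\varepsilon},\qquad u\in U.\tag{10}$$

Next we use the convex variables. All terms of $G_t$ are positive, so relative error survives the summation. Thus
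$$G_t(w)/\Theta_t\sim_\delta a\|w\|^2,\qquad\text{where }\ \Theta_t=\sum_{i\in B}t^{-i}e^{-b\|\rho i\|^2/\varepsilon}\ge1.$$
By the parallelogram law,
$$G_t(u+u')=\Theta_t\,e^{2a\|u\|^2/\varepsilon}\,\boldsymbol G(u,u')\,e^{2a\|u'\|^2/\varepsilon}$$
with $\boldsymbol G(u,u')\sim_\delta-a\|u-u'\|^2$. The three other factors are at least one. Lemma 1 and (10) therefore give
$$|P_u(t)|\le2e^{-5\omega/\varepsilon}\qquad\text{for all }u\in U,\ t\in[1,e^\gamma]^\ell.$$
Finally, $\Gamma^{\ell D}\le e^{\omega/\varepsilon}$, and $2|U|\le e^{\omega/\varepsilon}$ by (7). Lemma 2 yields
$$1=\sum_{u\in U}\|P_u\|_1\le2|U|\,\Gamma^{\ell D}e^{-5\omega/\varepsilon}\le e^{-3\omega/\varepsilon},$$
a contradiction. ∎

### 3.2. Construction of the sums.

For a convex direction we use equally spaced Gaussians, as in the approximate partitions of unity of Maz'ya and Schmidt [9].

LEMMA 4. *Fix $a,T,\eta>0$. There is $c_0>0$ such that, for $0<s\le c_0\sqrt\delta$, there are positive weights $w_\xi$ with*
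$$\sum_{\xi\in s\mathbb Z,\ |\xi|\le2aT+1}w_\xi\,e^{\xi t/\varepsilon}\ \sim_{\eta\delta}\ at^2\quad\text{on }[-T,T].$$
*Here $\delta_0$ depends only on $\eta$ and on an upper bound for $a$.*

*Proof.* Let $\Theta(\tau)=\sum_{\xi\in s\mathbb Z}e^{-(\xi-\tau)^2/(4a\varepsilon)}$. Then
$$e^{at^2/\varepsilon}\,\Theta(2at)=\sum_{\xi\in s\mathbb Z}e^{-\xi^2/(4a\varepsilon)}e^{\xi t/\varepsilon}.\tag{11}$$
Hence $\varepsilon\ln\Theta(\tau)+\tau^2/(4a)$ is convex. Since $\Theta$ has period $s$, every point is within $s/2$ of a maximizer of $\Theta$. The tangent inequality at this maximizer gives
$$0\le\varepsilon\ln\frac{\max\Theta}{\Theta(\tau)}\le\frac{s^2}{16a}.$$
Choose $c_0\le1/2$ so that the right side is at most $\eta\delta/2$.

To truncate the sum, pick $\sigma\in s\mathbb Z\cap[1/2,1]$. Move each $\xi$ with $|\xi-\tau|>1$ a distance $\sigma$ toward $\tau$. This map is injective, and it increases the corresponding term by a factor of at least $e^{1/(16a\varepsilon)}$. So these terms make up at most a fraction $e^{-1/(16a\varepsilon)}$ of $\Theta(\tau)$. For small $\delta_0$, omitting any of them changes $\varepsilon\ln\Theta(\tau)$ by at most $\eta\varepsilon/2$. Truncate (11) to $|\xi|\le2aT+1$ and divide by $\max\Theta$. ∎

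For the remaining directions we use one set of frequencies that serves all bounded quadratic phases.

LEMMA 5. *Fix $M,\eta>0$, and let $I=[-2,2]\cap h\mathbb Z$. There is a set $\Xi\subset\mathbb R$ with $|\Xi|\lesssim1/\rho$ and the following property. For every real polynomial $\Psi(x,y)$ of degree at most two with coefficients bounded by $M$, some exponential sum $F$ with frequencies in $\Xi\times\Xi$ satisfies $F\sim_{\eta\varepsilon}\Psi$ on $I^2$. Here one may take $\delta_0=1$.*

*Proof.* If $h\ge\varepsilon$, take any $|I|$ distinct frequencies. By the Vandermonde determinant, their exponentials span all functions on $I$, so $e^{\Psi/\varepsilon}$ is represented exactly.

If $h<\varepsilon$, substitute $s=e^{x/8}-1$ and $t=e^{y/8}-1$. On $[-2,2]^2$ we have $|s|,|t|\le1/3$ and $e^{\Psi/\varepsilon}\ge e^{-C/\varepsilon}$, with $C=C(M)$. As a function of $(s,t)$, $e^{\Psi/\varepsilon}$ is holomorphic for $|s|,|t|<1$. After increasing $C$, it is bounded by $e^{C/\varepsilon}$ for $|s|,|t|\le2/3$.

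Truncate its Taylor series at degree $D$ in each variable. By Cauchy's estimates, the relative error on $[-2,2]^2$ is at most $4\cdot2^{-D}e^{2C/\varepsilon}$. Some $D=O(1/\varepsilon)$ thus suffices, and we take $\Xi=\{0,\frac18,\dots,\frac D8\}$. ∎

**Remark.** Fixing one variable gives the one-variable form of Lemma 5. Products of the sums in Lemmas 4 and 5 then attain the bound of Proposition 3 for all $k$ and $\ell$.

## 4. The size of a landmark decomposition.

THEOREM 6. *Fix $d\ge1$ and $\kappa>0$, and assume (2). For the quadratic cost on $X_n$ the following hold.*

(a) *Every $\delta$-accurate matrix $\boldsymbol L+\boldsymbol S$ has $\operatorname{rank}\boldsymbol L\gtrsim r$. If $\kappa\ge2$, then $m^*(\kappa)\asymp r$.*

(b) *If $\kappa<2$, the least number of nonzero entries of $\boldsymbol W$ in a $\delta$-accurate decomposition (3) is of order $rN$.*

(c) *If $1<\kappa<2$, the least value of $m_1m_2$ is of order $rN$. Moreover, $m^*(\kappa)\gtrsim\sqrt{rN}$ for all $d$, and $m^*(\kappa)\asymp\sqrt{rN}$ for even $d$.*

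(d) *If $\kappa<1$, then $m^*(\kappa)\asymp N$. The upper bound $m^*(\kappa)\lesssim N$ holds for every $\kappa$.*

*Proof.* We begin with the lower bounds.

For (a), let $s\asymp\sqrt\delta$ be a multiple of $h$ that is admissible in Lemma 1 with $a=1$, and put $U=s\mathbb Z^d\cap[-\lambda,\lambda]^d$. On the rows $x_0+U$ and the columns $-x_0+U$, the matrix $\boldsymbol S$ vanishes. The difference $\|2x_0+u-u'\|^2-\|u-u'\|^2$ is a function of $u$ plus a function of $u'$. After scaling rows and columns, Lemma 1 shows that this submatrix of $\boldsymbol L$ is invertible. Hence $\operatorname{rank}\boldsymbol L\ge|U|\gtrsim r$.

For (b) and (c), take $F$ from (6). By (5),
$$F(u+v,u-v)\sim_\delta2\kappa\|u\|^2-(4-2\kappa)\|v\|^2\quad\text{on }Q_{2d}.$$
Proposition 3 with $k=\ell=d$ shows that $\boldsymbol W$ has $\gtrsim rN$ nonzero entries. In particular, $m_1m_2\gtrsim rN$.

For (d), the sum $F(x,0)$ has at most $m_1$ terms, and $F(x,0)\sim_\delta-(1-\kappa)\|x\|^2$ on $Q_d$. Proposition 3 with $k=0$ and $\ell=d$ gives $m_1\gtrsim N$.

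We turn to the upper bounds. The phase $\Phi_\kappa$ is a sum over coordinates, so we construct sums for $d=1$ and multiply them. We use Lemmas 4 and 5 with $\eta=1/(4d)$ and $s\asymp\sqrt\delta$. Each coordinate incurs at most two errors of size $\eta\delta$, so the total error is at most $\delta/2$.

For (a), apply Lemma 4 with a common step $s$ to the two terms in the second line of (5). The frequencies in $x$ and in $y$ have the form $(\xi\pm\xi')/\varepsilon$ with bounded $\xi,\xi'\in s\mathbb Z$. They take $O(\delta^{-1/2})$ values, so $m_1,m_2\lesssim r$. For $\kappa=2$ the second term is absent, and $\boldsymbol W$ is a multiple of the identity, as in [14].

For (b), apply Lemma 4 to the term in $x+y$ and Lemma 5 to the term in $x-y$. The product has $O(\delta^{-1/2}\rho^{-1})$ terms per coordinate, and so $O(rN)$ terms in all.

For (d), apply Lemma 5 to $\Phi_\kappa$ itself.

For (c), put $a=\kappa-1>0$ and complete the square in $x$:
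$$\Phi_\kappa(x,y)=a(x+y/a)^2+(a-1/a)y^2.$$
Lemma 4 with $T=1+1/a$ gives
$$\sum_\xi w_\xi\,e^{\xi x/\varepsilon}\exp\Big(\frac{\xi y/a+(a-1/a)y^2}{\varepsilon}\Big)\sim_{\eta\delta}\Phi_\kappa(x,y).$$
By Lemma 5, replace each last factor by an exponential sum in $y$ with frequencies in the common set $\Xi$. The displayed terms are positive, so this adds an error of at most $\eta\varepsilon$. The result has $O(\delta^{-1/2})$ frequencies in $x$ and $O(\rho^{-1})$ frequencies in $y$.

Since $\Phi_\kappa$ is symmetric, the roles of $x$ and $y$ can be exchanged. Use the construction in $j$ coordinates and its transpose in the other $d-j$. Then
$$m_1\lesssim\delta^{-j/2}\rho^{-(d-j)},\qquad m_2\lesssim\delta^{-(d-j)/2}\rho^{-j}.\tag{12}$$
For every $j$ we have $m_1m_2\lesssim rN$. For even $d$, the choice $j=d/2$ gives $m_1,m_2\lesssim\sqrt{rN}$. ∎

**Remarks.**

1. For $m\lesssim\varepsilon^{-d/2}$, part (a) replaces the rate $m^{-1/d}$ of [14] by $m^{-2/d}$ in the present setting. It also shows that other factors, weights, or corrections on nearby pairs cannot improve the order of the rank.
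2. Taking $\eta$ smaller shows that the orders at $\delta=\varepsilon$ are unchanged if the factor $e$ is replaced by any smaller fixed factor greater than one.
3. Lemma 4 and the second case of Lemma 5 give approximations on whole intervals and squares. The upper bounds thus hold for every point set in the cube, with $\varepsilon^{-d}$ in place of $N$.
4. Proposition 3 also allows complex frequencies. Applied to one column, it shows that a $\delta$-accurate approximation by Fourier features [11] needs $\gtrsim N$ features, however the frequencies and weights are chosen.

## 5. Comparison with column sampling.

For $\kappa=1$ and landmarks in $X_n$, the matrix $\boldsymbol R_1$ consists of columns of $\boldsymbol H$. The Nyström method, its truncated version in [14, section 5], and all CUR decompositions then have the form (3). We consider the larger class $\boldsymbol R_1\boldsymbol B+\boldsymbol S$, where $\boldsymbol B$ is any real $m_1\times n$ matrix.

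### 5.1. Lower bound for linear phases.

The phase $\Phi_1=2x\cdot y$ is linear in $x$, so any single column is represented by one exponential. We must therefore find a column that the given landmarks represent badly. We locate it by maximizing a weighted polynomial, in the spirit of Mhaskar and Saff [10]. We then test it against an iterated convolution of boxes, a classical device from the theory of quasi-analytic classes [7, section 1.3].

PROPOSITION 7. *Assume (2). Let $V$ be a translation-invariant space of real functions on $\mathbb R^d$, of dimension $m$. Suppose that for every $y\in Q_d$ some $f_y\in V$ satisfies $f_y(x)\sim_\delta2x\cdot y$ on $Q_d$. Then*
$$m^{1/d}\gtrsim\frac{\varepsilon}{\delta}\cdot\frac1{h+\varepsilon\ln(1/\varepsilon)}.$$

*Proof.* Let $D=\lfloor m^{1/d}\rfloor\ge1$. We may assume $D\rho\le c_1$, for a constant $c_1\le1$ chosen below, since otherwise the claim holds.

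As $(D+1)^d>m$, the evaluations at the points $\rho j$, $j\in\{0,\dots,D\}^d$, are linearly dependent on $V$. By translation invariance, there are real $p_j$, not all zero, with
$$\sum_jp_j\,f(x+\rho j)=0\qquad\text{for all }f\in V,\ x\in\mathbb R^d.\tag{13}$$
Put $P(\theta)=\sum_jp_je^{j\cdot\theta}$.

*Step 1: A weighted maximum.* Let $T=\lambda\rho/\varepsilon\ge\lambda$ and $b=A_1D/T$, where $A_1$ is a large constant. Let $\theta_0$ maximize $|P(\theta)|e^{-b\|\theta\|^2}$ over $\mathbb R^d$. We claim that $\|\theta_0\|\le T$.

Apply Lemma 2 with $\gamma=\lambda/(2\sqrt d)$, and then use the maximality of $\theta_0$:
$$\begin{aligned}|P(\theta_0)|&\le e^{\sqrt dD\|\theta_0\|}\,\Gamma^{dD}\max_{[0,\gamma]^d}|P|\\&\le e^{\sqrt dD\|\theta_0\|}\,\Gamma^{dD}\,e^{b\lambda^2/4-b\|\theta_0\|^2}|P(\theta_0)|.\end{aligned}$$
Since $P(\theta_0)\ne0$,
$$b\|\theta_0\|^2\le b\lambda^2/4+dD\ln\Gamma+\sqrt dD\|\theta_0\|.$$
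If $\|\theta_0\|>T$, division by $b\|\theta_0\|^2$ gives
$$1\le\frac14+\frac{d\lambda^{-1}\ln\Gamma+\sqrt d}{A_1}.$$
We fix $A_1$ so large that this is false, which proves the claim.

*Step 2: Growth in imaginary directions.* Define the entire function
$$G(\theta)=\frac{P(\theta_0+\theta)}{P(\theta_0)}\exp(-2b\,\theta_0\cdot\theta-b\,\theta\cdot\theta),$$
where the dot product is bilinear. Then $G(0)=1$ and $|G|\le1$ on $\mathbb R^d$. Also, $G$ is bounded on every set where $\operatorname{Im}\theta$ is bounded. By Hadamard's three-lines theorem, the function
$$\psi(\sigma)=\ln\sup_{t\in\mathbb R^d}|G(t+\mathrm i\sigma)|$$
is convex.

The periodicity of $P$ gives $\psi(\sigma)\le b\|\sigma\|^2$ for $\sigma\in2\pi\mathbb Z^d$. On each cell of this lattice, a convex function lies below the multilinear interpolant of its vertex values. The interpolant of $\|\sigma\|^2$ is at most $\|\sigma\|^2+2\pi\|\sigma\|_1$. Therefore
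$$|G(t+\mathrm i\sigma)|\le\exp\big(b\|\sigma\|^2+2\pi b\|\sigma\|_1\big),\qquad t,\sigma\in\mathbb R^d.\tag{14}$$
Cauchy's estimate on discs of radius $1/(b+\sqrt b)$ now bounds each first partial derivative of $G$ on $\mathbb R^d$ by $e^{1+2\pi}(b+\sqrt b)$.

*Step 3: Choice of the column.* Let $y\in h\mathbb Z^d$ be nearest to $\varepsilon\theta_0/(2\rho)$. By Step 1, $\|y\|_\infty\le(\lambda+h)/2$, so $y\in Q_d$. Write $\theta_1=2\rho y/\varepsilon=\theta_0+t$. By (2),
$$\|t\|_\infty\le\tau:=\rho h/\varepsilon\le2,\qquad b\tau=A_1Dh/\lambda\le A_1c_1/\lambda.$$
Since $(b+\sqrt b)\tau\le b\tau+\sqrt{2b\tau}$, we can fix $c_1$ so small that $G(t)\ge1/2$. In particular $P(\theta_1)\ne0$. With $\beta=2\pi b$, (14) gives
$$\left|\frac{P(\theta_1+\mathrm i\sigma)}{P(\theta_1)}\right|=\left|\frac{G(t+\mathrm i\sigma)}{G(t)}\right|e^{-b\|\sigma\|^2}\le2e^{\beta\|\sigma\|_1}.\tag{15}$$

*Step 4: A recurrence with bounded coefficients.* For an integer $L\ge1$, let
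$$E_L(\sigma)=\frac1L\sum_{j=0}^{L-1}e^{\mathrm ij\sigma}.$$
On $[-\pi,\pi]$ we have $|E_L(\sigma)|\le\min\{1,\pi/(L|\sigma|)\}$. Set
$$\phi(\sigma)=\prod_{1\le l\le\pi\beta}E_{\lceil e\pi\beta/l\rceil}(\sigma),$$
where an empty product is one. Each factor with $l\le\beta|\sigma|$ has modulus at most $1/e$. Hence $|\phi(\sigma)|\le e^{1-\beta|\sigma|}$ on $[-\pi,\pi]$.

Since $b\lesssim D\le1/\varepsilon$, we have
$$\deg\phi\le e\pi\beta\sum_{l\le\pi\beta}\frac1l\lesssim b\ln(1/\varepsilon).$$
Thus $K=1+D+\deg\phi$ satisfies
$$K\rho\lesssim D\big(h+\varepsilon\ln(1/\varepsilon)\big).\tag{16}$$
Define real coefficients $\mu_j$, $j\in\{0,\dots,2K-1\}^d$, by
$$\sum_j\mu_je^{\mathrm ij\cdot\sigma}=\frac{P(\theta_1+\mathrm i\sigma)}{P(\theta_1)}\prod_{\nu=1}^d\phi(\sigma_\nu)E_K(\sigma_\nu).$$
By (15), the right side has modulus at most $2e^d\prod_\nu|E_K(\sigma_\nu)|$ on $[-\pi,\pi]^d$. Parseval's identity gives $\|\mu\|_2\le2e^dK^{-d/2}$. Setting $\sigma=0$ and using the Cauchy–Schwarz inequality, we obtain
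$$\sum_j\mu_j=1,\qquad\sum_j|\mu_j|\le C_1:=2^{1+d/2}e^d.\tag{17}$$

Let $g(k)=f_y(\rho k)e^{-\theta_1\cdot k}$ for $k\in\mathbb Z^d$. By hypothesis,
$$e^{-\delta/\varepsilon}\le g(k)\le e^{\delta/\varepsilon}\qquad\text{for }\|k\|_\infty\le\lambda/\rho.\tag{18}$$
By (13), $\sum_jp_je^{\theta_1\cdot j}g(k+j)=0$ for all $k$. The sequence $\mu$ is the convolution of $(p_je^{\theta_1\cdot j})_j$ with a finitely supported sequence. Hence
$$\sum_j\mu_j\,g(k+j)=0\qquad\text{for all }k\in\mathbb Z^d.\tag{19}$$

*Step 5: Positive solutions of the recurrence grow.* Put $\Sigma(J)=\sum_{\|k\|_\infty\le J}g(k)$. Let $J\ge0$ be an integer with $J+4K\le\lambda/\rho$, and sum (19) over $\|k\|_\infty\le J+2K$.

For each $j$, the resulting sum of values of $g$ lies between $\Sigma(J)$ and $\Sigma(J+4K)$, because $g$ is positive in this range. By (17),
$$\Sigma(J)\le C_1\big(\Sigma(J+4K)-\Sigma(J)\big).$$
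Let $q=\lfloor\lambda/(4K\rho)\rfloor$. If $q\ge1$, iteration and (18) give
$$(1+1/C_1)^{q-1}\le\frac{\Sigma(4Kq)}{\Sigma(4K)}\le q^de^{2\delta/\varepsilon}.$$
It follows that $q+1\lesssim\delta/\varepsilon$, and this also holds for $q=0$. Therefore $K\rho\gtrsim\varepsilon/\delta$, and (16) completes the proof. ∎

### 5.2. The number of columns.

The logarithm in Proposition 7 cannot be removed. It is the harmonic sum familiar from Müntz approximation [3]. Put
$$N_{\log}=\min\big\{n,\ (\varepsilon\ln(1/\varepsilon))^{-d}\big\}.$$

THEOREM 8. *Fix $d\ge1$, let $\kappa=1$, and assume (2). For the quadratic cost on $X_n$ the following hold.*

(a) *If $\boldsymbol R_1\boldsymbol B+\boldsymbol S$ is $\delta$-accurate, then $m_1\gtrsim(\varepsilon/\delta)^dN_{\log}$.*

(b) *There is an $\varepsilon$-accurate matrix $\boldsymbol R_1\boldsymbol B$ in which $\boldsymbol R_1$ consists of $O(N_{\log})$ columns of $\boldsymbol H$. Thus (a) is sharp for $\delta=\varepsilon$.*

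(c) *We have*
$$\max\big\{(\varepsilon/\delta)^dN_{\log},\ \sqrt{rN}\big\}\lesssim m^*(1)\lesssim N.$$
*For even $d$, also $m^*(1)\le C(d,\delta)\sqrt N$.*

*Proof.* (a) Apply the rescaling and translation of section 2.3 to the columns of $\boldsymbol R_1\boldsymbol B$ indexed by $-x_0+y$, $y\in Q_d$. This gives functions $f_y\sim_\delta2x\cdot y$ on $Q_d$. They lie in the span of $m_1$ exponentials that do not depend on $y$, so Proposition 7 applies.

(b) If $h\ge\frac18\varepsilon\ln(1/\varepsilon)$, use all the columns. Otherwise let $s$ be the largest multiple of $h$ not exceeding $\frac18\varepsilon\ln(1/\varepsilon)$. Put $Z=s\mathbb Z\cap[-1,1]$, so that $|Z|^d\lesssim N_{\log}$. By taking products over coordinates, it suffices to approximate $e^{2xy/\varepsilon}$, for $x,y\in[-1,1]$, by combinations of the functions $e^{2xz/\varepsilon}$, $z\in Z$, with relative error tending uniformly to zero as $\varepsilon\to0$.

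By symmetry assume $y\le0$. Write $y=z_0-\alpha s$, with $z_0\in Z$, $z_0\le0$, and $0\le\alpha<1$. Put
$$w=e^{2s(x-1)/\varepsilon}\in[\sqrt\varepsilon,1].$$
Up to a factor independent of $x$, the function $e^{2xy/\varepsilon}$ equals $e^{2xz_0/\varepsilon}w^{-\alpha}$. The coefficients of the binomial series $w^{-\alpha}=\sum_{k\ge0}c_k(1-w)^k$ lie in $[0,1]$, and $w^{-\alpha}\ge1$. Truncation at $k=\lfloor1/s\rfloor$ thus has relative error at most
$$\varepsilon^{-1/2}e^{-\sqrt\varepsilon/s},$$
which tends to zero. The truncated sum uses only the points $z_0+ks$, $0\le k\le\lfloor1/s\rfloor$, and these belong to $Z$.

(c) The displayed bounds follow from (a) and from Theorem 6(b) and (d). For the last bound, put $\kappa'=1+\delta/(4d)$. Then $|\Phi_{\kappa'}-\Phi_1|\le\delta/2$ on $X_n\times X_n$.

The construction (12) with $j=d/2$ gives a sum (4) with $F\sim_{\delta/2}\Phi_{\kappa'}$ and $m_1,m_2\le C(d,\delta)\sqrt N$. It applies Lemma 4 with $a=\kappa'-1\le1$, so the required $\delta_0$ depends only on $d$. The same sum satisfies $F\sim_\delta\Phi_1$, and so it defines a $\delta$-accurate decomposition with $\kappa=1$. ∎

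**Remarks.**

1. Take $\delta=\varepsilon=h/\ln(1/h)$. The semidiscrete decomposition is then accurate with $O(\sqrt n\,(\ln n)^{d/2})$ landmarks. Every accurate Nyström approximation must use a fixed positive fraction of all $n$ columns.
2. Polynomials of bounded degree form a translation-invariant space. The proof of (a) therefore gives the same lower bound on the number of Taylor features [2].

## 6. Conclusions.

For the quadratic cost on a grid, and under (2), the constant 2 of the semidiscrete approximation is the smallest $\kappa$ for which Gaussian landmark factors attain the optimal order of rank throughout this range. Below it the phase has concave directions. A signed core can still reproduce the kernel, but it then needs order $rN$ nonzero entries, compared with order $r$ at $\kappa=2$. In particular, an asymptotic gap between the semidiscrete and Nyström decompositions remains in exact arithmetic, for every choice of landmarks and core.

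These results concern the size of a kernel decomposition that is accurate for all marginals. They do not bound the running time of other transport algorithms. The constructions for $\kappa<2$ use cancellation, and we make no claim about their numerical stability.

Three gaps remain.

- For odd $d$ and $1<\kappa<2$, we have determined the least order of $m_1m_2$, but not that of $\max\{m_1,m_2\}$.
- For $\kappa=1$, the bounds on $m^*(1)$ differ by a factor of up to order $\ln^d(1/\varepsilon)$ at $\delta=\varepsilon$. They also do not match for intermediate $\delta$, or for fixed $\delta$ and odd $d$.
- The lower bounds use translation invariance. They do not decide whether the constant $2^{p-1}$ of [14] is a threshold for other powers of the distance, or on curved manifolds.
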